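# Learners That Cannot Delay: A Time Hierarchy for Iterative Learning and the Power of Consistent Transducers

Claude

*Autonomous unpublished manuscript*

**Abstract** A bound on the time which a learner in the limit may spend on one datum is usually harmless, because work can be postponed. This paper shows that postponing fails for iterative learners, even when the class to be learnt is described by a single finite automaton. For all $1\le\alpha<\beta$, iterative learners with update time $n^\beta$ learn more automatic families than those with update time $n^\alpha$. The hierarchy continues beyond every recursive time bound, and its lower bounds hold for all hypothesis spaces. For learners computed by finite transducers, the tests which can be made without delay are determined by an invariant of regular languages, obtained by counting fixed points in the minimal automaton. This gives characterisations of the transduced families which have consistent, consistent and conservative, or iterative transduced learners. All four open problems of Jain, Kuek, Martin and Stephan are answered in the negative.

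## 1 Introduction

In Gold's model of learning in the limit [7], a learner receives the words of an unknown language one at a time. After each word it updates its memory and issues a hypothesis. It succeeds if its hypotheses settle on a correct index. The learner is *iterative* [22] if it has no memory apart from its current hypothesis, and *consistent* if each hypothesis covers the data seen so far.

Pitt [19] observed that bounding the time for one update seldom reduces learning power: a learner which is short of time stores the datum and works on it later. Case and Kötzing [6] showed that consistency and conservativeness do not in general prevent such delaying.

Delaying is especially effective for *automatic families* [13], in which one finite automaton decides whether a word belongs to the language with a given index. Case, Jain, Seah and Stephan [5] proved that every learnable automatic family can be learnt with linear update time. Jain, Kuek, Martin and Stephan [11] introduced *transduced learners*, whose updates are computed by a finite transducer. They proved that these learn every learnable automatic family consistently and conservatively. They also obtained iterative transduced learners for two large subclasses of the iteratively learnable automatic families. Their open problems ask how far this goes. Can every iterative learner of an automatic family be replaced by a transducer? Do the results extend to *transduced families*, whose membership relation is recognised by a transducer?

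The present work determines where delaying ends. An iterative learner must decide at once whether the current datum may be forgotten. A consistent learner must decide at once whether the datum refutes its hypothesis. The two main results concern the cost of these decisions.

**A time hierarchy (Theorem 6).** Let $s,t$ be nondecreasing time bounds, with $t$ time-constructible and $s(2n)\log s(2n)=o(t(n))$. Then some automatic family has an iterative learner with update time $O(t)$, but none with update time $O(s)$, whatever hypothesis space is used.

In particular, some iteratively learnable automatic family has no primitive recursive iterative learner. For general classes such lower bounds are easy, since an iterative learner for $L$ and all sets $L\cup\{y\}$ yields a decision procedure for $L$. That source of hardness is absent here: membership and inclusion in an automatic family are decided by finite automata. The families constructed even have non-iterative learners which are finite automata with word-size memory.

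**The power of transducers (Theorems 10, 12 and 15).** Each regular language $R$ is assigned a computable number $\tau(R)$, its *trace index*. One transducer, given suitable memory contents, can test membership in all languages of a class iff $\tau$ is bounded on the class. A transduced family has a consistent transduced learner iff it satisfies Angluin's tell-tale condition and a local form of this bound. Similar characterisations hold for consistent and conservative learners and for iterative learners. The constructions require the transducer to be single-valued only on memories which can occur; see Remark 2.

The answers to the problems of [11] are as follows.

| Problem | Question | Answer |
|---|---|---|
| 25 (a) | Does each learnable transduced family have a consistent, conservative transduced learner? | No; each requirement fails separately (Examples 13, 14) |
| 25 (b) | Does each strong-monotonically learnable transduced family have an iterative transduced learner? | No (Example 17), although the particular family named there has one (Example 13) |
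| 26 (a) | Does each iteratively learnable automatic family have a conservative iterative learner? | No, not even a nonrecursive one (Proposition 18) |
| 26 (b) | Does each iteratively learnable automatic family have an iterative transduced learner? | No, not even if linear update time suffices (Corollary 8) |

Several known ideas are used. Hiding a datum at a point where an iterative learner ignores it is a standard argument [10,11,12]. The new step in Section 4 is to make one ignored datum force another, so that the losses follow an arbitrarily long computation. The diagonalisation follows Hartmanis and Stearns [8], with a look-back in the style of Ladner [17].

The language-theoretic part of Theorem 10 is a variant of the known description of the languages which lie, together with their complements, in a polynomial closure; see Pin and Weil [18] and Place and Zeitoun [20]. Identity (1) below and the use of Simon's theorem come from that theory. The congruence behind $\tau$ is known in algebra as the Rhodes radical [1]. A direct proof is given.

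Learners which remember only their last guess have recently also been studied by Kleinberg, Mehrotra, Saberi and Velegkas [16], with a focus on the information retained.

## 2 Plan of the paper

Section 3 fixes the notation. Section 4 associates an automatic family with every recursively enumerable set. Propositions 4 and 5 relate the iterative learners of the family to the set, and Theorem 6 derives the hierarchy.

Section 5 introduces the trace index and proves Theorem 10. Description 11 provides a memory format with which a transducer can test and store a datum in a single pass.

Section 6 contains the characterisations, Theorems 12 and 15, and the remaining counterexamples. Section 7 lists open problems.

## 3 Preliminaries

Alphabets are finite, $\varepsilon$ is the empty word and $|w|$ is the length of $w$. A finite set of numbers is stored as its characteristic string.

### 3.1 Automatic Relations and Transducers

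The *convolution* of several words writes them on parallel tracks, padding the shorter ones. A relation is *automatic* if the convolutions of its tuples form a regular language. A function is automatic if its graph is. Relations which are first-order definable from automatic ones are automatic, and so is the one-step relation of a Turing machine [15].

A *transducer* is a nondeterministic finite automaton with several one-way tapes whose heads move independently. It recognises a *rational* relation. Some tapes are regarded as inputs and the others as outputs. Fixing all but one argument of a rational relation gives a regular set, and the image of a regular set under a binary rational relation is regular. Both facts are effective [3].

A family $\mathcal L=\{L_e:e\in I\}$ with regular $I$ is *automatic* or *transduced* if $\{(e,x):e\in I,\ x\in L_e\}$ is automatic or rational, respectively. For a finite set $D$, put
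$$W_D=\bigcup\{L\in\mathcal L: D\subseteq L\}.$$
These are the words which can still appear once $D$ has been observed.

**Proposition 1.** *For a transduced family, DFAs for $L_e$ and $W_D$ can be computed from $e$ and $D$.*

**Proof.** The sets $L_e$ and $\{e:x\in L_e\}$ are effectively regular. So is the intersection of the latter sets over $x\in D$. Its image under the membership relation is $W_D$. □

### 3.2 Learning Theory

A *text* for $L$ is an infinite sequence of words and pause symbols $\#$ whose set of words, its *content*, is $L$. A *learner* has an initial memory and hypothesis. In each round it maps its memory and the next datum to a new memory and a hypothesis. A hypothesis is an index in a hypothesis space $\{H_h:h\in J\}$ or the symbol ?, which expresses no conjecture. The learner *learns* $\mathcal L$ if, on every text for every $L\in\mathcal L$, its hypotheses converge to an index of $L$. Unless stated otherwise, learners are recursive and hypothesis spaces are transduced families.

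Two classical facts hold for arbitrary learners and hypothesis spaces.

- A learner of $L$ has a *locking sequence* for $L$ [4]. This is a finite sequence of data from $L$ after which the hypothesis is correct and no further data from $L$ change it.
- A learnable class $\mathcal L$ satisfies *Angluin's condition* [2]. That is, each $L\in\mathcal L$ has a *tell-tale*, a finite $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$.

A learner is *automatic* if its update function is automatic. It has *word-size memory* if its memory exceeds the longest datum seen by at most a constant number of symbols.

A memory is *reachable* if some finite sequence of data produces it. A learner is *transduced* if there is a transducer which, on every reachable memory and every datum, has an accepting run and produces the learner's update on all accepting runs.

**Remark 2.** Nothing is required of the transducer on strings which never occur as memories. This is how the notion is used for the list memory of [11, Description 18]. There a datum is looked up by guessing its entry, and the result would be ambiguous on an ill-formed list with repeated entries. One could instead demand single-valuedness on all strings. All negative results below, and hence the answers to the four problems, hold under that demand as well. The constructions based on Description 11 use the present convention.

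### 3.3 Additional Constraints on Learning

The following constraints refer to texts for members of the class and to hypotheses other than ?. A learner is *consistent* if every conjectured language contains the data seen so far. It is *conservative* [2] if it abandons a hypothesis only when some datum seen lies outside the conjectured language. It is *strong-monotonic* [14] if each conjectured language contains the earlier ones. It is *globally consistent* if it is consistent on all sequences of data.

A learner $\mathbf M$ is *iterative* if memory and hypothesis coincide. Its update is then written $\mathbf M(h,x)$, and $\mathbf M(\sigma)$ is its hypothesis after the sequence $\sigma$. It *ignores* $x$ at $h$ if $\mathbf M(h,x)=h$, and it ignores $x$ after $\sigma$ if it does so at $\mathbf M(\sigma)$. It has *update time* $O(t)$ if a multitape Turing machine computes $\mathbf M(h,x)$ in $O(t(|h|+|x|))$ steps.

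## 4 A Time Hierarchy of Iterative Learners for Automatic Families

For $k\ge0$, call $B_k=\{0^k1^m:m\ge1\}$ the $k$-th *row*. A set $A\subseteq0^*1^+$ has *finite rows* if every $A\cap B_k$ is finite. An iterative learner which reads a row in ascending order must ignore almost all of its words in order to converge. The following family forces it not to ignore the words of $A$.

**Description 3.** Let $A\subseteq0^*1^+$ be recursively enumerable. Fix a deterministic multitape Turing machine $P$, with one-sided tapes, which halts exactly on the inputs from $A$. Assume that $P$ never changes its input tape and adds one stroke to a clock tape in every step.

A configuration is written as the convolution of the tapes, with the heads marked and the state attached to the first symbol. It ends at the last column containing a head or a nonblank symbol. Let $\Delta$ consist of the symbols used for this and three further symbols $0,1,\sqcup$.

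A *node* is either a word in $0^*1^+$ or a configuration followed by any number of padding symbols $\sqcup$. A node is *final* if it is a padded or unpadded halting configuration. For a non-final node $c$, let $next(c)$ be the initial configuration on input $c$ if $c\in0^*1^+$, and the successor configuration otherwise. Put
$$N(c)=\{x\in next(c)\cdot\{\sqcup\}^*:|x|>|c|\}.$$
This is an infinite set of nodes with at most one word of each length. For final $c$, put $N(c)=\emptyset$.

Let $\overline\Delta$ be a disjoint copy of $\Delta$, and let $\overline w$ be the copy of $w$. Words in $\Delta^+$ are *plain* and words in $\overline\Delta^+$ are *barred*. For a node $c$ and $S\subseteq\{1,\dots,|c|-1\}$, define
$$K(S,c)=\{\overline w:w\in\Delta^+,\ |w|\in S\}\ \cup\ \{w\in\Delta^+:|w|<|c|,\ |w|\notin S\}\ \cup\ \{\overline c\}\ \cup\ N(c).$$
The family $\mathcal L_A$ consists of

- all rows $B_k$;
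- all sets $K(S,c)\cup\{c\}$;
- all sets $K(S,c)$ for which $c$ is final.

The nodes and the final nodes form regular sets, and $x\in N(c)$ is an automatic relation. Index $B_k$ by $0^k$, and the other sets by the convolution of $c$, $S$ and one bit. With these indices, $\mathcal L_A$ is an automatic family.

The set $K(S,c)$ contains no plain word and barred word of equal length. In $K(S,c)\cup\{c\}$, the only such pair is $c,\overline c$.

**Proposition 4.** *Let $\mathbf M$ be an iterative learner of $\mathcal L_A$, not necessarily recursive and with any hypothesis space. If $u\in A\cap B_k$ and $\sigma$ is a sequence of words from $B_k$ shorter than $u$, then $\mathbf M$ does not ignore $u$ after $\sigma$.*

**Proof.** Call $(\sigma,c)$ a *lapse* if

- $c$ is a node which $\mathbf M$ ignores after $\sigma$;
- all words in $\sigma$ are plain or barred and are shorter than $c$;
- $\sigma$ contains no plain word and barred word of equal length.

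Consider a lapse $(\sigma,c)$, and let $S$ be the set of lengths of the barred words in $\sigma$. Then $content(\sigma)\subseteq K(S,c)$. Let $T$ list $K(S,c)$ without repetition in order of length, followed by pauses if this set is finite.

The sequence $\sigma\,c\,T$ is a text for $K(S,c)\cup\{c\}$, so $\mathbf M$ converges on it to an index of that set. Since $c$ is ignored, $\mathbf M$ converges on $\sigma T$ to the same index. But $\sigma T$ is a text for the different set $K(S,c)$. Hence $K(S,c)\notin\mathcal L_A$, and $c$ is not final.

Thus $N(c)$ is infinite. Choose $c'\in N(c)$ which occurs in $\sigma T$ after $\mathbf M$ has converged, and let $\sigma'$ be the part of $\sigma T$ preceding it. Then $c'$ is ignored after $\sigma'$. All words in $\sigma'$ are shorter than $c'$, because $|c'|>|c|$ and $c'$ is the only word of its length in $K(S,c)$. The third condition holds since $content(\sigma')\subseteq K(S,c)$. So $(\sigma',c')$ is a lapse, and $c'$ is $next(c)$ up to padding.

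If the proposition failed, $(\sigma,u)$ would be a lapse. By induction there would be a lapse for each configuration in the computation of $P$ on $u$. This computation halts, whereas the node of a lapse is never final. □

The next result shows that recognising $A$ is the only difficulty in learning $\mathcal L_A$ iteratively.

**Proposition 5.** *Let $t(n)\ge n$ be nondecreasing.*

(a) *If $A$ has finite rows and is decidable in time $O(t)$, then $\mathcal L_A$ has an iterative learner with update time $O(t)$ and word-size memory. Its hypothesis space is an automatic indexing of $\mathcal L_A$.*

(b) *For every recursively enumerable $A$, the family $\mathcal L_A$ has an automatic learner with word-size memory.*

**Proof.** (a) Call a word $w$ *harmless* if, for some $v\in0^*1^+\setminus A$, either $w=v$ or $w$ is, up to padding, a configuration in the computation of $P$ on $v$. A harmless node $c$ is not final, and all words in $N(c)$ are harmless. All but finitely many words of each row are harmless.

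Harmlessness is decidable in time $O(t)$. Given a padded configuration $w$, read $v$ from its input track and a number $i\le|w|$ from its clock track. Run $P$ on $v$ for $i$ steps, compare the result with $w$, and test whether $v\in0^*1^+\setminus A$.

The hypotheses are convolutions of tuples $(u,c,S,Y)$ of two words and two finite sets of numbers. The initial tuple is $(\varepsilon,\varepsilon,\emptyset,\emptyset)$. On a datum $x$, the learner makes the following changes and no others.

1. If $u=\varepsilon$ and $x\in0^*1^+$, it sets $u=x$.
2. If $x=\overline w$, it adds $|w|$ to $S$. If also $|w|>|c|$, it sets $c=w$.
3. If $x$ is plain and not harmless, and $S\cap Y=\emptyset$, it adds $|x|$ to $Y$.

If $c$ is a node and $|c|=\max S$, the tuple stands for
$$\begin{cases}K(S\setminus\{|c|\},c)&\text{if $c$ is final and }|c|\notin Y,\\ K(S\setminus\{|c|\},c)\cup\{c\}&\text{otherwise.}\end{cases}$$
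Any other tuple stands for the row containing $u$, or for $B_0$ if there is none. This is an automatic indexing of $\mathcal L_A$, and the bounds on time and memory are immediate. The component $u$ changes at most once.

On a text for $B_k$, the set $S$ stays empty and $u$ becomes a word of $B_k$. The set $Y$ changes only finitely often, since $A$ has finite rows. So the learner succeeds.

Now let the target be $K(S_0,c_0)$ or $K(S_0,c_0)\cup\{c_0\}$. It has finitely many barred words, and $\overline{c_0}$ is the unique longest one. Hence $c$ converges to $c_0$ and $S$ converges to $S_0\cup\{|c_0|\}$. At all times $S\cap Y\subseteq\{|c_0|\}$, and only the datum $c_0$ can put $|c_0|$ into $Y$. There are three cases.

- *The target is $K(S_0,c_0)$ with $c_0$ final.* The target is finite, so $Y$ converges, and $|c_0|$ never enters $Y$.
- *The target contains $c_0$, and $c_0$ is harmless.* Then $c_0$ is not final. All of $N(c_0)$ is harmless, so $Y$ converges.
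- *The target contains $c_0$, and $c_0$ is not harmless.* Then $S\cap Y$ is empty until $c_0$ arrives, so $|c_0|$ enters $Y$. Once both $c_0$ and $\overline{c_0}$ have arrived, $S\cap Y\neq\emptyset$ and $Y$ no longer changes.

In each case the tuple converges to an index of the target.

(b) Use the same rules, treating no word as harmless. The update of the tuple is then automatic. Keep the tuple as memory, and output the index from Description 3 of the language for which it stands. This index depends only on $u$, $c$, $S$ and on whether $|c|\in Y$. These converge, and the limit is correct, as in (a). □

**Theorem 6.** *Let $s(n),t(n)\ge n$ be nondecreasing, let $t$ be time-constructible, and suppose that $s(2n)\log s(2n)=o(t(n))$. Then there is an automatic family which*

(a) *has an iterative learner with update time $O(t)$, word-size memory and an automatic hypothesis space;*

(b) *has an automatic learner with word-size memory;*

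(c) *has no iterative learner with update time $O(s)$, for any hypothesis space.*

*Part* (c) *remains true if the argument of $s$ also includes the total length of all earlier data.*

**Proof.** Let $\mathbf M_0,\mathbf M_1,\dots$ effectively list all multitape Turing machines, each together with an initial hypothesis. Fix a universal machine which simulates $r$ steps of $\mathbf M_k$ in $O(r\log r)$ steps, with a constant depending on $k$ [9].

The *test* of a word $u=0^k1^m$ of length $n$ has two stages.

1. For $n$ steps of the universal machine, run $\mathbf M_k$ as an iterative learner on $0^k1,\ 0^k1^2,\ \dots,\ 0^k1^{m-1}$. Let $h$ be the last hypothesis which is completely computed. If there is none, the test fails.
2. For $t(n)$ steps of the universal machine, run $\mathbf M_k$ on $(h,u)$. The word $u$ *passes* if this computation ends with output $h$.

A test takes time $O(t(n))$. The *look-back* of $u$ performs the tests of $0^k1,\dots,0^k1^{m-1}$ in this order, but stops after $n$ steps in total. Let $A$ be the set of words which pass and whose look-back finds no word that passes. Then $A$ is decidable in time $O(t)$.

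If no word of $B_k$ passes, then $A\cap B_k=\emptyset$. Otherwise the shortest word of $B_k$ which passes belongs to $A$, and it is found by the look-back of every sufficiently long word of $B_k$. So $A$ has finite rows, and Proposition 5 gives (a) and (b) for $\mathcal L_A$.

Suppose that $\mathbf M_k$ learns $\mathcal L_A$ iteratively with update time $O(s)$. On the text $0^k1,0^k1^2,\dots$ it reaches its final hypothesis $h$ after some number $j$ of words. It therefore ignores at $h$ every word $0^k1^m$ with $m>j$.

Let $u$ be a sufficiently long word of this form, of length $n$. Stage 1 of its test processes at least $j$ words and so yields $h$. The first $j$ words followed by $u$ begin a text for $B_k$, and their total length plus $|h|$ is at most $2n$. Under either way of measuring the input, $\mathbf M_k(h,u)$ is thus computed in $O(s(2n))$ steps. The simulation takes $O(s(2n)\log s(2n))$ steps, which is less than $t(n)$ for large $n$. Hence $u$ passes.

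It follows that $A\cap B_k$ contains a word $u_0$. Since $u_0$ passes, $\mathbf M_k$ ignores it after a sequence of shorter words from $B_k$. This contradicts Proposition 4. □

**Corollary 7.** (a) *For all reals $1\le\alpha<\beta$, iterative learners with update time $O(n^\beta)$ learn more automatic families than those with update time $O(n^\alpha)$.*

(b) *No recursive bound on the update time suffices for all iteratively learnable automatic families. Some such family has no primitive recursive iterative learner.*

**Proof.** For (a), take $s(n)=\lceil n^\alpha\rceil$ and $t(n)=\lceil n^\gamma\rceil$ with rational $\gamma\in(\alpha,\beta)$. For (b), every recursive function is bounded by a nondecreasing time-constructible one. Furthermore, primitive recursive functions have primitive recursive running times, and one recursive function eventually dominates all of these. □

Transducers already fail at the lowest level of the hierarchy.

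**Corollary 8.** *Some automatic family has an iterative learner with linear update time, but has no iterative transduced learner for any hypothesis space.*

**Proof.** Fix a Turing machine $U$ for which it is undecidable whether $U$ halts on $0^k$, and which always makes at least one step. Let $A$ contain $0^k1^m$ iff $U$ halts on $0^k$ after exactly $m$ steps. This set has finite rows and is decidable in linear time, so Proposition 5 (a) applies.

Suppose that $\mathbf M$ is an iterative transduced learner of $\mathcal L_A$. Given $k$, put $h_j=\mathbf M(0^k1,\dots,0^k1^j)$. The set of words ignored at $h_j$ is effectively regular. One can therefore search for a $j$ such that all $0^k1^m$ with $m>j$ are ignored at $h_j$. The search ends, because $\mathbf M$ converges on this text. By Proposition 4, $U$ halts on $0^k$ iff it halts within $j$ steps. This contradicts the choice of $U$. □

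## 5 The Tests Which a Transducer Can Perform

Let $R\subseteq\Sigma^*$ be regular, and consider its minimal complete DFA. Write $q\cdot w$ for the state reached from $q$ on $w$. Write $u\equiv v$ if $u$ and $v$ induce the same map on the states. By minimality, this holds iff $yuz\in R\Leftrightarrow yvz\in R$ for all $y,z$.

Let $fix(w)$ be the number of states $q$ with $q\cdot w=q$, that is, the trace of the transition matrix of $w$. Define
$$u\approx v\quad\text{iff}\quad fix(uz)=fix(vz)\ \text{ for all }z\in\Sigma^*.$$
Since $fix(yz)=fix(zy)$, the relation $\approx$ is a congruence. Also $u\equiv v$ implies $u\approx v$. The *trace index* $\tau(R)$ is the number of classes of $\approx$. It is finite, it is computable from a DFA, and it is the same for $R$ and its complement.

**Example 9.** (a) If $R$ is finite or has the form $\Sigma^*e$, then all long words induce constant maps. So each nonempty word fixes exactly one state, and $\tau(R)\le2$.

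(b) If $R=\Sigma^*a_1\Sigma^*\cdots a_r\Sigma^*$ with letters $a_i$, then $fix(w)$ depends only on which letters occur in $w$. So $\tau(R)\le2^{|\Sigma|}$.

(c) Let $F_n=\{0,1\}^*0^n\{0,1\}^*$. Its minimal DFA has an accepting sink and states $0,\dots,n-1$ which count trailing zeroes. The word $0^i1$ fixes two states if $i<n$, and one state otherwise. For $i<j\le n$, the suffix $0^{n-j}1$ therefore separates $0^i$ from $0^j$. So $\tau(F_n)>n$.

Say that a transducer with two inputs and one output *tests* $R$ if there are words $m,h$ with the following property: for every $x\in\Sigma^*$ the transducer has exactly one output on $(m,x)$, and this output is $h$ iff $x\in R$.

**Theorem 10.** *For a class $\mathcal R$ of languages over $\Sigma$, the following are equivalent.*

(a) *One transducer tests all members of $\mathcal R$.*

(b) *The members of $\mathcal R$ are regular and their trace indices are bounded.*

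(c) *There is a finite set $\mathcal B$ of regular languages such that each member of $\mathcal R$ and its complement are finite unions of concatenations of members of $\mathcal B$.*

**Proof.** (a) ⇒ (b). Assume that each transition reads or writes at most one symbol in total, and let $Q$ be the set of states. Let $\eta_1(w)$ be the set of pairs $(p,p')\in Q^2$ joined by a path which reads $w$ from the second input, reads nothing from the first input and writes nothing. Define $\eta_2(w)$ in the same way, but allow arbitrary output. Then $\eta=(\eta_1,\eta_2)$ is a monoid morphism, with relations multiplied by composition. It takes at most $4^{|Q|^2}$ values.

Let $R$ be tested using $m$ and $h$. Then $R$ is regular. Choose $\omega\ge1$ such that $w^{2\omega}\equiv w^\omega$ for all $w$. The first claim is that
$$\eta(u)=\eta(v)\quad\text{implies}\quad u^\omega v\,u^\omega\equiv u^{\omega+1}.\tag{1}$$

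At each point of a run with first input $m$, let $i$ be the number of symbols read from $m$. Let $j$ be the length of the output so far if this output is a prefix of $h$, and let $j=\bot$ otherwise. The pair $(i,j)$ changes at most $r=|m|+|h|+1$ times. The complete output is $h$ iff the last value of $j$ is $|h|$.

Fix $y,z$ and an accepting run on $(m,\ y\,u^{(r+2)\omega+1}z)$. Cut it into pieces which read $y$, the single copies of $u$, and $z$. Among the $r+1$ copies numbered $\ell\omega+1$ with $1\le\ell\le r+1$, there is one whose piece leaves $(i,j)$ unchanged. This piece reads nothing from $m$, and it writes nothing unless $j=\bot$. Since $\eta(u)=\eta(v)$, it can be replaced by a piece of the same kind which reads $v$. The result is an accepting run with the same last value of $j$. As outputs are unique,
$$y\,u^{(r+2)\omega+1}z\in R\iff y\,u^{\ell\omega}\,v\,u^{(r+2-\ell)\omega}z\in R.$$
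By the choice of $\omega$, this says that $yu^{\omega+1}z\in R$ iff $yu^\omega vu^\omega z\in R$, which proves (1).

Now let $\eta(u)=\eta(v)$, and put $e=u^\omega$ and $f=v^\omega$. Applying (1) to the pairs $(e,f)$ and $(fv,eu)$ gives
$$efe\equiv e\qquad\text{and}\qquad feuf\equiv fv.$$
Suppose that $q\cdot u=q$. Then $q\cdot e=q$, and therefore
$$q\cdot fv=q\cdot efeuf=q\cdot euf=q\cdot f,\qquad q\cdot fe=q\cdot efe=q.$$
So $q\mapsto q\cdot f$ maps the states fixed by $u$ injectively to states fixed by $v$. By symmetry, $fix(u)=fix(v)$. The same applies to $uz$ and $vz$ for every $z$, so $u\approx v$. Hence $\tau(R)\le4^{|Q|^2}$.

(b) ⇒ (c). Let $k$ be the bound. There are only finitely many congruences on $\Sigma^*$ with at most $k$ classes. Let $\mathcal B$ consist of all their classes, of $\{\varepsilon\}$ and of the sets $\{a\}$ for $a\in\Sigma$. Fix $R$ with $\tau(R)\le k$. First observe that
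$$ee\equiv e\ \text{ and }\ w\approx e\quad\text{imply}\quad ewe\equiv e.\tag{2}$$
Indeed, $fix(ewe)=fix(eee)=fix(e)$, and this is the size of the range of the idempotent map induced by $e$. All states fixed by $ewe$ lie in this range, so $ewe$ fixes the whole range. Thus $q\cdot ewe=(q\cdot e)\cdot ewe=q\cdot e$ for every $q$.

Simon's factorisation forest theorem [21], applied to the transition monoid of $R$, gives a number $d$ with the following property. Every nonempty word labels the root of an ordered tree of height at most $d$ in which

- the leaves are labelled with letters;
- every other vertex has at least two children and is labelled with the concatenation of their labels;
- if a vertex has three or more children, then their labels all induce the same idempotent map.

Assign to each vertex a concatenation of members of $\mathcal B$, from the leaves upwards. A leaf $a$ receives $\{a\}$. A vertex with two children receives the concatenation of their two sets. A vertex with children labelled $w_1,\dots,w_p$, where $p\ge3$, receives $C_1\cdot[w_1]\cdot C_p$. Here $C_1,C_p$ are the sets of the first and last child, and $[w_1]$ is the $\approx$-class of $w_1$.

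By induction, the set of a vertex contains its label, and all its words are $\equiv$-equivalent to that label. In the last case, the first assertion holds because $w_2\cdots w_{p-1}\equiv w_1$, and the second follows from (2).

Each of these concatenations has fewer than $2^{d+1}$ factors, so only finitely many occur. Each lies inside $R$ or inside its complement. Together with $\{\varepsilon\}$ they cover $\Sigma^*$. This proves (c).

(c) ⇒ (a). Give each member of $\mathcal B$ a one-symbol name. A *table* for $R$ lists the concatenations making up $R$, each preceded by $+$, and those making up its complement, each preceded by $-$. On a table and a word $x$, the transducer guesses an entry. For each name in the entry, it reads a factor of $x$ through a DFA for the named language. If all factors are accepted and $x$ is used up, it outputs the sign of the entry. Exactly one sign can be obtained, and it is $+$ iff $x\in R$. □

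For fixed $k$, a table can be computed from a DFA for any $R$ with $\tau(R)\le k$, by searching through all candidates. The theorem also shows that every automatic family has bounded trace index.

A learner must test a datum and also store it, but it can read the datum only once. Copying both the table and the datum during the test would interleave them. The following format lets the test consume the table and then rebuilds it within the same pass. Running a Turing machine inside the memory, behind a queue of data, follows [5,11].

**Description 11.** Fix $k$. For a table $\alpha$ of length $r$, let $\alpha_i$ be its prefix of length $i$, and put
$$Z(\alpha)=\alpha_r\diamond\alpha_{r-1}\diamond\cdots\diamond\alpha_1\diamond\alpha_0\diamond,$$
where $\diamond$ is a new symbol. The memory consists of four separated fields, in this order:

1. an *index field*;
2. the configuration of a deterministic one-tape Turing machine, the *controller*, with finitely many switches;
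3. a *queue*;
4. a *filter field*.

In each round the controller first makes one step. In this step it may inspect and set switches, inspect or remove the first symbol of the queue, append a symbol to any of the other three fields, or erase the index field or filter field. Then the datum $x$ is handled.

One switch says whether the filter is on. If it is off, $x$ and a separator are appended to the queue. The controller turns the filter on only when the filter field holds $Z(\alpha)$ for a table $\alpha$ of some $R$ with $\tau(R)\le k$. It does not touch this field while the filter is on. The answer to "$x\in R$?" is then available in the same round. It may set a switch, affect the hypothesis, and determine whether $x$ is appended. Pauses are treated as the switches prescribe.

Such a round is one pass of a transducer. Only a bounded amount of information travels between the fields, including the answer of the test. The transducer guesses this information at the start and verifies it on the way.

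With the filter on, the transducer proceeds as follows after copying the queue. It reads the first block $\alpha_r=\alpha$ together with $x$ and performs the test. During the test it writes only $x$ and a separator, or nothing if $x$ is not to be stored. It remembers the last symbol of the block. It then copies each further block $\alpha_i$ and adds the last symbol of the preceding block, which turns $\alpha_i$ into $\alpha_{i+1}$. Finally it adds one empty block.

The filter field is now again $Z(\alpha)$. The output does not depend on the entry chosen or on the factorisation of $x$. So every controller of this kind defines a transduced learner.

## 6 Consistent, Conservative and Iterative Learners

A family $\mathcal L$ has *locally bounded trace index* if there is a $k$ such that, for every $L\in\mathcal L$, there are a finite $D\subseteq L$ and a regular $R$ with
$$\tau(R)\le k\qquad\text{and}\qquad R\cap W_D=L.\tag{3}$$
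Thus $R$ has to agree with $L$ only on the words which can still appear after $D$. Condition (3) is preserved when $D$ is enlarged within $L$. No effectiveness is demanded of the choice of $D$ and $R$.

**Theorem 12.** *Let $\mathcal L=\{L_e:e\in I\}$ be a transduced family.*

(a) *$\mathcal L$ has a consistent transduced learner iff it satisfies Angluin's condition and has locally bounded trace index.*

(b) *$\mathcal L$ has a globally consistent transduced learner iff it satisfies Angluin's condition and has bounded trace index.*

(c) *$\mathcal L$ has a consistent and conservative transduced learner iff it has a conservative recursive learner and has locally bounded trace index.*

*The learners can use the given indexing together with ?. The conditions on the trace index are necessary for arbitrary hypothesis spaces.*

**Proof.** *Necessity.* Only the conditions on the trace index need proof. Take a consistent transduced learner, and discard the memory output of its transducer. Let $k$ be the bound which Theorem 10 gives for the languages tested by the resulting transducer.

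For $L\in\mathcal L$, take a locking sequence $\sigma$ with content $D$ and hypothesis $h$. Let $R$ be the set of words $x$ such that the hypothesis after $\sigma x$ is $h$. Then $\tau(R)\le k$ and $L\subseteq R\cap W_D$. If $x\in R\cap W_D$, then $\sigma x$ begins a text for a member of $\mathcal L$, and consistency gives $x\in H_h=L$. This proves (3). For a globally consistent learner, the same argument applies to all $x\in R$ and gives $R=L$.

*Sufficiency in* (a). Fix $k$ as in (3). A *certificate* is a triple $(e,D,R)$ with $e\in I$, finite $D\subseteq L_e$ and $R$ given by a DFA, such that $\tau(R)\le k$ and $R\cap W_D=L_e$. By Proposition 1, the set of certificates is decidable.

The learner follows Description 11 and appends every datum to the queue. Its controller keeps the set $X$ of all words removed from the queue so far. It runs through a recursive list in which each certificate occurs infinitely often, and performs the following *trial* for each entry $(e,D,R)$.

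1. Write $e$ into the index field and prepare the filter field for $R$. Then, in one step, put a marker into the queue, clear a switch called the *alarm*, and turn the filter on. From now on, any word outside $R$ sets the alarm.
2. Read the queue up to the marker and add its words to $X$. End the trial unless $D\subseteq X\subseteq L_e$.
3. Search for $d\in I$ with $D\subseteq L_d\subsetneq L_e$. End the trial if such a $d$ is found or the alarm is set. Otherwise remain in this step forever.

When a trial ends, the filter is turned off and the index and filter fields are erased. The learner conjectures $e$ in those rounds in which the controller is in Step 3 and the alarm is clear after the current datum has been tested. In all other rounds it outputs ?.

Consider a text for $L\in\mathcal L$ and a round in which $e$ is conjectured. The data before the marker lie in $L_e$ by Step 2. Also $D\subseteq L$, so $L\subseteq W_D$. The words after the marker therefore lie in $R\cap W_D=L_e$. So the learner is consistent.

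There is a certificate $(e,D,R)$ in which $L_e=L$ and $D$ is a tell-tale of $L$. If every trial ended, then every word of $L$ would eventually enter $X$. This certificate would then be tried at a time when $D\subseteq X$, and that trial could not end. Hence some trial lasts forever; let $(e,D,R)$ now be its certificate. The learner converges to $e$, and consistency gives $D\subseteq L\subseteq L_e$. The search in Step 3 never succeeds, so $L=L_e$.

*Sufficiency in* (b). Use only certificates with $R=L_e$. The consistency argument then holds for all sequences of data.

*Sufficiency in* (c). Let $\mathbf G$ be a conservative recursive learner. Use only those certificates $(e,D,R)$ for which $\mathbf G$ conjectures the language $L_e$ after some sequence $\sigma$ with $content(\sigma)\subseteq D$. By Proposition 1 these are recursively enumerable, and every member of $\mathcal L$ has one.

For such a certificate, $D$ is a tell-tale. Indeed, if $D\subseteq L_d\subsetneq L_e$, then $\mathbf G$ would keep its wrong conjecture forever on a text for $L_d$ which begins with $\sigma$. The proof of (a) therefore applies, and the search in Step 3 never succeeds. A conjecture $e$ is abandoned only on a word outside $R\supseteq L_e$. So the learner is conservative. □

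**Example 13.** *The transduced family of all $L_e=\{0,1\}^*e\{0,1\}^*$ with $e\in\{0,1\}^*$ has an automatic iterative learner. It has no consistent transduced learner, for any hypothesis space.*

**Proof.** The word $e$ is the unique shortest member of $L_e$. So it suffices to keep as hypothesis the length-lexicographically least word seen.

Since $L_\varepsilon=\{0,1\}^*$, every $W_D$ is $\{0,1\}^*$, and (3) forces $R=L$. The family contains the sets $F_n$ of Example 9 (c). Hence its trace index is not locally bounded. □

The next example shows that Angluin's condition cannot replace conservative learnability in Theorem 12 (c). It adapts Angluin's argument against conservative learning [2], using a coding like that of [11, Remark 6].

**Example 14.** *Some transduced family has a globally consistent transduced learner but no conservative recursive learner.*

**Proof.** Fix a deterministic one-tape machine whose halting problem on unary inputs $k\ge1$ is undecidable. Write computations as separated lists of configurations over an alphabet $\Theta$ with $2\notin\Theta$. Let $d_k$ be the halting computation on $k$, if there is one. For each $d\in\Theta^*$ which begins with the initial configuration for $k$ and a separator, put
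$$L_d=\begin{cases}\{2^k\}\cup(\Theta^*\setminus\{d\})&\text{if }d=d_k,\\ \{2^k\}\cup\Theta^*&\text{otherwise.}\end{cases}$$

A transducer checks a word $2^k$ against the first configuration in $d$. It accepts $(d,x)$ with $x\in\Theta^*$ if it can verify one of the following:

- $x\ne d$;
- $d$ is not a list of configurations ending with a halting one;
- for some $i$, block $i+1$ of $x$ is not the successor of block $i$ of $d$.

All three fail exactly when $x=d=d_k$. So the family is transduced.

In the minimal DFA of $L_d$, only two states lie on cycles, namely those accepting $\Theta^*$ and $\emptyset$. A nonempty word fixes two states if it is in $\Theta^*$, and one otherwise. Hence $\tau(L_d)\le3$. Tell-tales are given by $2^k$, together with $d_k$ if it exists and belongs to the language. So Theorem 12 (b) applies.

Given a conservative recursive learner and $k$, search for a sequence $\sigma$ over $\{2^k\}\cup\Theta^*$ after which the learner conjectures this language. The search is effective by Proposition 1, and it ends. The content of $\sigma$ is a tell-tale, so it contains $2^k$ or can be given that word by extending $\sigma$, and it contains $d_k$ whenever $d_k$ exists. Inspecting $\sigma$ thus decides the halting problem. □

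For iterative learning, the trace index is again the only restriction on a transducer, once the ignored sets are effectively regular.

**Theorem 15.** *A class has an iterative transduced learner iff it has a recursive iterative learner $\mathbf M$, defined on all sequences of data, with the following property: for reachable $h$, the sets*
$$Ign(h)=\{x\in\Sigma^*:\mathbf M(h,x)=h\}$$
*are regular, have bounded trace index, and have DFAs computable from $h$.*

**Proof.** An iterative transduced learner has this property itself, by Theorem 10.

Conversely, given $\mathbf M$, use Description 11. The whole memory is the hypothesis. It stands for the language named in the index field, or for $\emptyset$ if that field holds no index. This hypothesis space is automatic or transduced whenever that of $\mathbf M$ is. The controller holds a hypothesis $h$ of $\mathbf M$, at first the initial one, and repeats two steps.

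1. Write $h$ into the index field, prepare the filter for $Ign(h)$ and turn it on. While it is on, the data which $\mathbf M$ ignores at $h$ are dropped and the others are queued. One switch records whether $\#$ is ignored.
2. Remove data $x$ from the queue one by one and evaluate $\mathbf M(h,x)$. If the queue is empty, wait without changing the configuration. As soon as a value differs from $h$, turn the filter off, replace $h$ by that value and return to Step 1.

Let $T$ be a text for a member $L$ of the class. Form $T'$ by listing each item of $T$ at the moment when it is dropped or its evaluation ends. Every queued item is eventually evaluated, so $T'$ is a rearrangement of $T$ and hence a text for $L$. The values of $h$ are the hypotheses of $\mathbf M$ on $T'$. Thus $h$ reaches a final value, which is an index of $L$.

After the filter for this value has been turned on, nothing more is queued, since such an item would eventually change $h$. The queue becomes empty, and from then on the memory is constant. □

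The first part of the next result extends [11, Proposition 23 (a)] beyond automatic families. The second part shows why a bound on the trace index is needed.

**Corollary 16.** (a) *Every strong-monotonically learnable transduced family of bounded trace index has an iterative transduced learner.*

(b) *If a class $\mathcal L$ has an iterative transduced learner, with any hypothesis space, then $\tau$ is bounded on those $L\in\mathcal L$ for which $L\cup\{y\}\in\mathcal L$ for all words $y$.*

**Proof.** (a) Enumerate all pairs $(D_i,e_i)$ such that the strong-monotonic learner conjectures the language $L_{e_i}$ after some sequence with content $D_i\subseteq L_{e_i}$. Every member of the family occurs as some $L_{e_i}$. By strong monotonicity, every member which contains $D_i$ contains $L_{e_i}$.

Define a recursive iterative learner whose padded hypothesis holds a counter $r$, a DFA for a set $X$, and possibly a selected number $i$. Initially $X$ is empty and nothing is selected. If $i$ is selected, the learner conjectures $L_{e_i}$ and ignores pauses and the words of $L_{e_i}$. On every datum which is not ignored in this way, it does the following.

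1. It increases $r$ and adds the datum, if it is a word, to $X$.
2. It selects the least $i\le r$ with $D_i\subseteq X\subseteq L_{e_i}$ and replaces $X$ by $L_{e_i}$. If there is no such $i$, nothing is selected.

On a text for $L$, the set $X$ always contains the data seen and is contained in $L$. If a selected $L_{e_i}$ differs from $L$, then a word outside it is still to come, and afterwards $i$ is never selected again. A selection with $L_{e_i}=L$ is kept forever.

Suppose that no correct selection is made, and fix $i_0$ with $L_{e_{i_0}}=L$. Then Step 2 is executed infinitely often. Once $r\ge i_0$ and $D_{i_0}\subseteq X$, each execution selects a number at most $i_0$. This is impossible, since no wrong number is selected twice. So the learner succeeds. Its ignored sets are $\emptyset$ and members of the family, and Theorem 15 applies.

(b) Let $\sigma$ be a locking sequence and $T$ a text for such an $L$. All words of $L$ are ignored after $\sigma$. No word $y\notin L$ is, for otherwise the learner would converge to the same index on $\sigma T$ and on $\sigma yT$. So the transducer tests $L$, and Theorem 10 gives the bound. □

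**Example 17.** *The sets $F_n\cup\{y\}$ with $n\ge0$ and $y\in\{0,1\}^*$ form a strong-monotonically learnable transduced family. It has no iterative transduced learner, for any hypothesis space.*

**Proof.** Use the index $0^n1y$. A transducer guesses whether to match $0^n$ with a factor of the datum or $y$ with the whole datum.

A learner outputs ? until it has seen two different words. Afterwards, with $D$ the set of words seen, it outputs the length-lexicographically least index of $F_n\cup D$, where $n$ is largest such that $|D\setminus F_n|\le1$. The value $n$ never increases, so the conjectures grow. On a text for $F_m\cup\{y\}$, the value $n$ is always at least $m$. It reaches $m$ because $F_m\setminus F_{m+1}$ is infinite. So the family is learnt strong-monotonically.

Corollary 16 (b) applies to each $F_n$, and $\tau(F_n)>n$. □

Conservativeness is known to restrict iterative learning for classes which need not be automatic [10,12]. The last result shows that it does so for automatic families, for a reason unrelated to computability.

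**Proposition 18.** *Some automatic family has an automatic iterative learner, but has no conservative iterative learner, recursive or not, for any hypothesis space.*

**Proof.** The family consists of $0^+$ and, for $1\le n<i$, the sets
$$U_n=\{2^n\}\cup0^+\cup1^+,\qquad V_{n,i}=\{2^n\}\cup\{0,\dots,0^n\}\cup\{0^i\}\cup\{1,\dots,1^i\}.$$
Membership depends only on comparisons of lengths, so the family is automatic.

The iterative learner conjectures $0^+$ and ignores all data until a word outside $0^+$ arrives. From that word on, it records in its hypothesis the word $2^n$, the longest word $1^i$ and the two longest different words from $0^+$. Once $n$ is known and both recorded words from $0^+$ are longer than $n$, the hypothesis stands for $U_n$ and is never changed again. Before that, it stands for $V_{n,i}$ if $n$ is known and $i>n$, and for $0^+$ otherwise.

The updates and the hypothesis space are automatic. A text for $V_{n,i}$ contains only one word from $0^+$ longer than $n$, whereas every tail of a text for $U_n$ contains infinitely many. So the learner succeeds.

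Suppose that $\mathbf M$ is a conservative iterative learner of the family. Take a locking sequence $\sigma$ for $0^+$, and let $n\ge1$ bound the lengths of its words. Let $\sigma_n$ be $\sigma$ followed by $2^n$, by $0,\dots,0^n$ and by $1,\dots,1^n$.

Define $\sigma_i$ for $i>n$ inductively. The sequence $\sigma_{i-1}\,1^i\,\#\,\#\cdots$ becomes a text for $V_{n,i}$ if $0^i$ is inserted directly after $\sigma$, where $\mathbf M$ ignores it. Hence, for some $r$, the learner conjectures $V_{n,i}$ after $\sigma_i=\sigma_{i-1}\,1^i\,\#^r$. The sequence $\sigma_i\,0^i$ begins a text for $V_{n,i}$. By conservativeness, $\mathbf M$ ignores $0^i$ after $\sigma_i$.

In the limit of the sequences $\sigma_i$, insert $0^i$ at the end of $\sigma_i$ for every $i>n$. All inserted words are ignored. The result is a text for $U_n$ on which $\mathbf M$ conjectures each of the sets $V_{n,i}$. So $\mathbf M$ does not converge, a contradiction. □

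## 7 Conclusion and Open Problems

Iterative learning of automatic families has a time hierarchy which extends beyond every recursive bound, although each family in the hierarchy is learnt by an automatic learner with word-size memory. The whole cost lies in deciding which data may be forgotten.

For transducers, the tests available within one round are those of bounded trace index. This explains why consistency costs nothing for automatic families and identifies the transduced families for which it is a restriction.

**Open Problem 19.** *The following questions are not settled here.*

(a) *Which transduced families have a consistent learner whose transducer is single-valued on all pairs of strings, including unreachable memories?*

(b) *For which families can the symbol ? be avoided in Theorem 12 (c)? Jain, Kuek, Martin and Stephan [11] suggest that it is already needed for the class of all finite sets.*
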